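# A Chernoff–Savage theorem for multivariate independence, uniform in level, power, and effect size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernoff–Savage theorems for tests of independence concern Pitman efficiency: level and power are fixed, and the alternative tends to the null hypothesis. We show that, outside this regime, the van der Waerden test can require arbitrarily many times the number of observations that Wilks' test requires for Gaussian data. We then construct a fully distribution-free test, based on optimal transport ranks, that has the Chernoff–Savage property in all regimes at once. Consider generalized Konijn alternatives whose marginals, elliptical or not, have finite variance and Fisher information. The sample size of the test is at most $1+\varepsilon$ times the Gaussian sample size of Wilks' test plus a constant, uniformly in the level, the power, and the mixing parameter, as long as the mixing stays away from singularity. Unless the components being mixed are Gaussian, the factor can be taken smaller than one. The result thus covers Pitman, intermediate, Bahadur, Chernoff, and Hodges–Lehmann efficiency. For fixed alternatives no moment or smoothness condition is needed: the test attains the optimal error exponents, and the Brascamp–Lieb inequality shows that Gaussian marginals make these exponents smallest.

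## 1. Introduction

Sample sizes for tests of independence are usually planned under Gaussian assumptions, although data are seldom Gaussian. The theorem of Chernoff and Savage (1958) and its descendants suggest that such a plan is safe if a normal-score (van der Waerden) rank test is used. That guarantee, however, is about Pitman efficiency. It says nothing about the very small levels used in multiple testing, about very high powers, or about dependence that is not weak.

In this paper we remove these restrictions for the problem of testing independence between random vectors $X_1\in\mathbb R^{d_1}$ and $X_2\in\mathbb R^{d_2}$. Let $N_{\rm G}$ be the number of observations that the test of Wilks (1935) needs, at level $\alpha$, to reach power $1-\beta$ against a Gaussian Konijn alternative with mixing parameter $\delta$. We construct a distribution-free rank test whose sample size $N$, against the same mixing of possibly non-Gaussian marginals, satisfies

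$$N\le(1+\varepsilon)N_{\rm G}+N_0 ,$$

where $N_0$ does not depend on $\alpha$, $\beta$, or $\delta$. Theorem 4.6 gives the precise statement and a strict version.

### 1.1. Pitman efficiency in testing multivariate independence

Hallin and Paindaveine (2008) proved a Chernoff–Savage theorem, relative to Wilks' test, for rank tests that require elliptical marginals. Shi, Drton, Hallin and Han (2025) used the center-outward ranks of Chernozhukov et al. (2017) and Hallin et al. (2021) to obtain fully distribution-free tests. Their Proposition 4.4(i), our starting point, bounds the Pitman efficiency of the van der Waerden test below by one in elliptical generalized Konijn families. Deb, Bhattacharya and Sen (2021) transport directly to a Gaussian reference, as we do, and obtain the same bound for certain structured classes of marginals. For regression, Ding et al. (2026) give an efficiency bound for transport ranks that holds across noise distributions. All these results concern root-$n$ neighborhoods.

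### 1.2. Nonlocal efficiencies

Letting $\alpha$, $\beta$, or both tend to zero at a fixed alternative leads to the efficiencies of Bahadur, Hodges–Lehmann, and Chernoff; see Nikitin (1995). Letting the alternative shrink at the same time leads to intermediate efficiency (Kallenberg, 1983). Groeneboom, Lepage and Ruymgaart (1976) constructed bivariate rank tests with optimal Bahadur slope. On finite alphabets, likelihood ratio tests attain the optimal trade-off between the two error exponents (Hoeffding, 1965), and Lapidoth and Pfister (2018) describe that trade-off for independence.

We borrow two devices from this literature. One is to apply a likelihood ratio statistic to slowly refining partitions (Tusnády, 1977; Gretton and Györfi, 2010). The other is to supplement a simple rank statistic with a penalized richer one (Kallenberg and Ledwina, 1999). Our contribution is the comparison with the Gaussian model at all error exponents, and its uniformity across regimes. The latter requires large and moderate deviation bounds for transport ranks.

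### 1.3. A motivating example

Let $Y_1^*,Y_2^*$ be independent random signs, each blurred by a little Gaussian noise, and let $X_1=Y_1^*+\delta Y_2^*$ and $X_2=Y_2^*+\delta Y_1^*$. For $\delta$ close to one, the correlation is close to one, and Gaussian theory promises very small $p$-values from few observations. Yet, if the blur is small enough, $X_1$ and $X_2$ have opposite signs about half of the time. Their normal-score correlation therefore stays away from one, and the van der Waerden test falls far short of the promise (Proposition 4.7). A nonlocal Chernoff–Savage theorem needs a different test.

### 1.4. Outline of the paper

Section 2 defines the ranks and Section 3 the test. Section 4 treats fixed and shrinking alternatives and then states the main theorem. Section 5 concludes, and Section 6 contains the proofs.

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\gamma_d$ the standard normal law on $\mathbb R^d$, and $D$ the Kullback–Leibler divergence. A law $Q$ on $\mathbb R^{d_1}\times\mathbb R^{d_2}$ has marginals $Q_1,Q_2$ and mutual information $I(Q):=D(Q\|Q_1\otimes Q_2)$.

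## 2. Standardized transport ranks

### 2.1. Definitions

Let $X_1,\dots,X_n$ be distinct points of $\mathbb R^d$, with $n\ge3$, and put $h_n:=1/\log n$. Let $\hat s$ be the lower median of their pairwise distances, and set

$$S(r):=\frac1{n(n-1)}\sum_{i<j}(X_i-X_j)(X_i-X_j)'\,\mathbf 1[\|X_i-X_j\|\le r],$$

$$\hat S:=S(\hat s\log n),\qquad \hat\Sigma:=\hat S+h_n^{1/2}\operatorname{tr}(\hat S)\,\mathbf I .$$

The matrix $\hat\Sigma$ is positive definite, with condition number at most $1+h_n^{-1/2}$.

Given an $n$-point grid $\mathfrak G_n$, the *ranks* $Z_1,\dots,Z_n$ are the arrangement of $\mathfrak G_n$ that minimizes $\sum_i\|\hat\Sigma^{-1/2}X_i-Z_i\|^2$. If several arrangements do so, we sort the sample lexicographically and take the first minimizer in a fixed list. Thus $Z_i$ depends only on $X_i$ and the unordered sample. It is unchanged by shifts and positive rescalings of the data.

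The *cells* are the cubes $h_n(m+[0,1)^d)$, $m\in\mathbb Z^d$. Among the observations whose ranks lie in the same cell as $Z_i$, let $\tilde X_i$ be the one of smallest norm, with ties resolved lexicographically.

### 2.2. Grid selection

We require two properties of the grids.

**(G1)** $\mathfrak G_n$ consists of $n$ distinct points with sum zero and maximal norm $O(\log n)$, and $n^{-1}\sum_{z\in\mathfrak G_n}\|z\|^2\to d$.

**(G2)** $\sum_{\mathsf c}\big|n^{-1}\#(\mathfrak G_n\cap\mathsf c)-\gamma_d(\mathsf c)\big|\to0$, the sum running over all cells.

Such grids exist. Take $\lfloor n/2\rfloor$ independent standard normal points, their reflections, and the origin if $n$ is odd. Then (G1) holds in probability, and the sum in (G2) has expectation $O(n^{-1/2}h_n^{-d/2})$, so suitable realizations can be fixed. For $d=1$, the usual normal scores $\Phi^{-1}(i/(n+1))$ qualify.

### 2.3. Main properties

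Part (i) of the next lemma says that the cell of a rank nearly determines the observation. It holds for every sample, however atypical, and this is what permits a large deviation analysis. Related bounds for convex functions appear in Carlier, Delalande and Mérigot (2024). Part (ii) is the familiar consistency of transport ranks.

**Lemma 2.1.**

*(i) For all $r,\eta>0$, uniformly over samples,*
$$n^{-1}\#\{i:\|X_i\|\le r,\ \|\tilde X_i-X_i\|>\eta\}\to0 .$$

*(ii) Let $\Sigma$ be positive definite. Consider deterministic samples $X_i=\Sigma^{1/2}Y_i$ such that $\hat\Sigma\to\Sigma$ and the empirical law of the $Y_i$ converges weakly to an absolutely continuous $P$. Let $T$ be the gradient of a convex function pushing $P$ forward to $\gamma_d$. Then, for bounded continuous $g$,*
$$n^{-1}\sum_i\|Z_i-g(Y_i)\|^2\to\int\|T-g\|^2\,dP .$$

## 3. A rank-based test for multivariate independence

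### 3.1. Test statistics

Let $(X_{1i},X_{2i})$, $i\le n$, be i.i.d. and absolutely continuous. Compute ranks $Z_{ki}$ separately for $k=1,2$. The van der Waerden matrix is

$$W:=n^{-1}\sum_iZ_{1i}Z_{2i}' .$$

Cross-classify the observations by the cells of $Z_{1i}$ and $Z_{2i}$. This gives a $K_1\times K_2$ table $(n_{uv})$, where $K_k=O(\log^{2d_k}n)$ is the number of cells meeting the $k$th grid. Put

$$\hat I:=\sum_{u,v}\frac{n_{uv}}n\log\frac{n\,n_{uv}}{n_{u\cdot}n_{\cdot v}},\qquad \pi_n:=4K_1K_2\log(n+1).$$

Let $c_n(\alpha)$ be the $(1-\alpha)$-quantile of $n\|W\|^2$ when the two grids are paired uniformly at random. The van der Waerden test $\psi_{\rm vdW}$ rejects when $n\|W\|^2>c_n(\alpha)$. Our test $\psi_*$ rejects when

$$n\|W\|^2>c_n(\alpha-\alpha/n)\qquad\text{or}\qquad n\hat I>\log(1/\alpha)+\pi_n. \tag{3.1}$$

Call a family of tests, indexed by $n$ and $\alpha$, *valid* if it has level $\alpha$ under independence for all absolutely continuous marginals.

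**Proposition 3.1.** *The test $\psi_*$ is valid, and its null rejection probability does not depend on the marginals.*

### 3.2. Required sample sizes

For a family $\psi$ and an alternative $P$, let $\underline N_\psi(\alpha,\beta;P)$ be the smallest sample size at which the level-$\alpha$ test has power at least $1-\beta$. Let $\overline N_\psi(\alpha,\beta;P)$ be the smallest sample size from which on this always holds. We use $\overline N$ for our test and $\underline N$ for its competitors.

We fix $\bar c<1$, always assume $\alpha+\beta\le\bar c$, and write

$$a:=\log(1/\alpha),\qquad b:=\log(1/\beta).$$

## 4. Local and nonlocal asymptotic powers

### 4.1. Generalized Konijn families

Let $Y_1^*\sim P_1$ and $Y_2^*\sim P_2$ be independent, with densities $f_1,f_2$. Fix positive definite matrices $\Sigma_1,\Sigma_2$. For $0<\delta<1$ and a $d_1\times d_2$ matrix $M$ of operator norm one, let $P_{\delta,M}$ be the law of $(X_1,X_2)$, where

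$$X_k=\Sigma_k^{1/2}Y_k,\qquad \begin{pmatrix}Y_1\\Y_2\end{pmatrix}=\mathbf M_\delta\begin{pmatrix}Y_1^*\\Y_2^*\end{pmatrix},\qquad \mathbf M_\delta:=\begin{pmatrix}\mathbf I&\delta M\\ \delta M'&\mathbf I\end{pmatrix}. \tag{4.1}$$

In terms of $X_k^*:=\Sigma_k^{1/2}Y_k^*$, the off-diagonal blocks are $\delta M_1$ and $\delta M_2$, where $M_1=\Sigma_1^{1/2}M\Sigma_2^{-1/2}$ and $M_2=\Sigma_2^{1/2}M'\Sigma_1^{-1/2}$. Up to a rescaling and a change of parameter, these are the families with $\Sigma_1M_2'=M_1\Sigma_2$ for which Shi et al. (2025) state their Chernoff–Savage bound. We do not assume ellipticity. The following condition, implied by their Assumption 4.1, is imposed only where stated.

**Assumption 4.1.** For $k=1,2$, the law $P_k$ has mean zero and identity covariance, and $f_k^{1/2}$ has a square-integrable weak gradient. We write $\varphi_k:=-\nabla f_k/f_k$.

Our benchmark $N_{\rm G}(\alpha,\beta;\delta M)$ is the sample size $\underline N$ of Wilks' test, with exact Gaussian critical values, when $P_k=\gamma_{d_k}$. By invariance it does not depend on $\Sigma_1,\Sigma_2$.

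### 4.2. Fixed alternatives and error exponents

For $0\le w\le1$, define

$$\mathcal E_w(P):=\inf\{t\ge0:\ I(Q)\le wt\text{ and }D(Q\|P)\le(1-w)t\text{ for some }Q\}.$$

We consider sequences of error probabilities such that

$$a+b\to\infty,\qquad a/(a+b)\to w. \tag{4.2}$$

The Bahadur, Chernoff, and Hodges–Lehmann regimes have $w=1$, $w=1/2$, and $w=0$, respectively. The next proposition shows that ranks attain the analogue of the finite-alphabet optimum.

**Proposition 4.2.** *Let $P$ be absolutely continuous and not a product. Then $\mathcal E_w(P)\in(0,\infty]$. Under (4.2), for every valid family $\psi$,*

$$\lim\frac{\overline N_{\psi_*}(\alpha,\beta;P)}{a+b}=\frac1{\mathcal E_w(P)}\le\liminf\frac{\underline N_\psi(\alpha,\beta;P)}{a+b}.$$

Let $\sigma_j$ be the singular values of $M$. Put $\zeta_j:=2\operatorname{artanh}(\delta\sigma_j)$ and $\ell(s):=\sum_j\log\cosh s_j$, and define

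$$\mathcal G_w(\delta M):=\min\{t:\ \ell(\zeta-s)\le wt\text{ and }\ell(s)\le(1-w)t\text{ for some }s\}.$$

In particular,

$$\mathcal G_0=\mathcal G_1=\sum_j\log\frac{1+\delta^2\sigma_j^2}{1-\delta^2\sigma_j^2},\qquad \mathcal G_{1/2}=-\sum_j\log(1-\delta^2\sigma_j^2).$$

**Theorem 4.3.** *For all absolutely continuous $P_1,P_2$, all $\delta$ and $M$, and all $w\in[0,1]$,*

$$\mathcal E_w(P_{\delta,M})\ge\mathcal G_w(\delta M),$$

*with equality for standard normal $P_1,P_2$. If $0<w<1$, or if Assumption 4.1 holds, equality implies that $M'Y_1^*$ and $MY_2^*$ are both Gaussian.*

### 4.3. Shrinking alternatives

Let $T_k$ be the gradient of a convex function pushing $P_k$ forward to $\gamma_{d_k}$, and let $\mathrm E_0$ denote expectation at $\delta=0$. Define

$$R:=\varphi_1(Y_1)'MY_2+Y_1'M\varphi_2(Y_2),\qquad V(M):=\mathrm E_0[T_1(Y_1)T_2(Y_2)'R].$$

**Lemma 4.4.** *Under Assumption 4.1, $\|V(M)\|\ge2\|M\|$. Equality implies that $M'Y_1^*$ and $MY_2^*$ are both Gaussian.*

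Let $\Pi(\alpha,\lambda)$ be the power of the level-$\alpha$ chi-square test with $d_1d_2$ degrees of freedom at noncentrality $\lambda$.

**Proposition 4.5.** *Let Assumption 4.1 hold, and let $n\to\infty$, $\delta\to0$, and $M\to M_0$. Write $V:=V(M_0)$. The following hold under $P_{\delta,M}$.*

*(i) If $n\delta^2\to\tau^2\in(0,\infty)$ and $\alpha\to\alpha_0\in(0,1)$, the powers of $\psi_*$ and $\psi_{\rm vdW}$ tend to $\Pi(\alpha_0,\tau^2\|V\|^2)$.*

*(ii) Suppose $n\delta^2\to\infty$, $a/(n\delta^2)\to x^2/2$, and $b/(n\delta^2)\to y^2/2$, where $x,y\ge0$ and $x+y<\|V\|$. Then $\psi_*$ eventually has power at least $1-\beta$.*

### 4.4. A uniform Chernoff–Savage theorem

**Theorem 4.6.** *Let Assumption 4.1 hold. Fix $\bar\delta<1$ and a compact set $\mathcal M$ of matrices of operator norm one.*

*(i) For every $\varrho>1$ there is $N_0<\infty$ such that*

$$\overline N_{\psi_*}(\alpha,\beta;P_{\delta,M})\le\varrho\,N_{\rm G}(\alpha,\beta;\delta M)+N_0 \tag{4.3}$$

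*for all $\alpha,\beta>0$ with $\alpha+\beta\le\bar c$, all $\delta\in(0,\bar\delta]$, and all $M\in\mathcal M$.*

*(ii) If there is no $M\in\mathcal M$ for which $M'Y_1^*$ and $MY_2^*$ are both Gaussian, the same holds for some $\varrho<1$.*

Suppose that $\alpha,\beta$ are fixed and $\delta\to0$. Wilks' noncentrality parameter is then $4\tau^2\|M\|^2$ for Gaussian and non-Gaussian marginals alike, so (4.3) becomes the usual bound on Pitman efficiency. For elliptical marginals, $T_k$ is radial and equals the van der Waerden score used in the efficiency calculation of Shi et al. (2025). Their bound is therefore one limiting case of Theorem 4.6. For Gaussian marginals $V(M)=2M$, and the same limit shows that no $\varrho<1$ is possible.

At a fixed non-Gaussian alternative, one may also compare tests under that same law. Proposition 4.2 does so for every valid competitor, including the permutation version of Wilks' test.

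Finally, the second criterion in (3.1) cannot be dropped, even for symmetric univariate marginals.

**Proposition 4.7.** *Let $d_1=d_2=M=1$ and fix $\beta<\bar c$. For every $L$ there are $\delta\in(0,1)$ and a symmetric law $P_1=P_2$ satisfying Assumption 4.1 such that*

$$\liminf_{\alpha\to0}\frac{\underline N_{\psi_{\rm vdW}}(\alpha,\beta;P_{\delta,1})}{N_{\rm G}(\alpha,\beta;\delta)}>L .$$

## 5. Conclusion

In Konijn families, the Chernoff–Savage property extends beyond local alternatives once the van der Waerden statistic is supplemented by a contingency table of the same ranks. The supplement preserves distribution-freeness and costs no Pitman efficiency. The result remains asymptotic in one respect: the constant $N_0$ is not explicit, and it may depend on the marginals. We have not shown that it can be chosen uniformly over them.

## 6. Proofs

We use the following results.

**(F1)** The divergence $D$ is jointly lower semicontinuous for weak convergence, and hence $I$ is lower semicontinuous. The sets $\{Q:D(Q\|P)\le t\}$ are compact. The empirical law of $n$ draws from $P$ lies in a closed set $\mathcal F$ with probability at most $e^{-nt}$ eventually, for any $t<\inf_{\mathcal F}D(\cdot\|P)$. For bounded $g$, $D(Q\|P)\ge\mathrm E_Qg-\log\mathrm E_Pe^g$. See Dembo and Zeitouni (1998, Section 6.2).

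**(F2)** Let $(\rho_{ij})$ be an $m\times m$ array, $\pi$ a uniform permutation, and $S_\pi:=\sum_i\rho_{i\pi(i)}$. If rows and columns sum to zero, $S_\pi$ has mean zero and variance $(m-1)^{-1}\sum\rho_{ij}^2$ (Hoeffding, 1951). For any array, with an absolute constant $c>0$,

$$\mathrm P(|S_\pi-\mathrm ES_\pi|\ge t)\le4\exp\Big(-\frac{ct^2}{m^{-1}\sum\rho_{ij}^2+t\max|\rho_{ij}|}\Big)$$

(Bercu, Delyon and Rio, 2015, Theorem 4.3).

**(F3)** Suppose that surjective linear maps $L_i$, weights $c_i>0$, and a positive definite $\Gamma$ satisfy

$$\sum_ic_iL_i'(L_i\Gamma L_i')^{-1}L_i=\Gamma^{-1}. \tag{6.1}$$

Then, among probability densities $g_i$, the integral $\int\prod_ig_i(L_iy)^{c_i}dy$ is maximized by the $N(0,L_i\Gamma L_i')$ densities. Let $E_i$ be the range of $\Gamma^{1/2}L_i'$. If $\bigcap_i(E_i\cup E_i^\perp)=\{0\}$, all maximizers are Gaussian. After the substitution $y=\Gamma^{1/2}x$, these statements are the geometric Brascamp–Lieb inequality of Ball and Barthe (see Barthe, 1998) and a case of the equality theorem of Valdimarsson (2008). Both are restated in Böröczky, Kalantzopoulos and Xi (2022, Theorems 1 and 2).

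We also use Hoeffding's (1963) inequalities for bounded means and U-statistics. Parameters may depend on a suppressed sequence index, and $c,c'$ denote positive constants.

**Proof of Lemma 2.1.** (i) Let $y_i$ be the image of $X_i$ under the multiple of $\hat\Sigma^{-1/2}$ whose smallest eigenvalue is one. Consider only indices with $\|X_i\|\le r$. For these, $\|y_i\|\le\Lambda:=r(1+h^{-1/2})^{1/2}$, where $h=h_n$. The ranks maximize $\sum_iy_i'Z_i$. By linear programming duality, there are numbers $\omega_i$ such that the convex $\Lambda$-Lipschitz function

$$\Psi(z):=\max_{\|X_i\|\le r}(y_i'z-\omega_i)$$

has subgradient $y_i$ at $Z_i$.

Call a cell *bad* if it contains ranks $Z_i,Z_j$ of two such indices with $\|X_i-X_j\|>\eta$. After possibly exchanging $i$ and $j$, some coordinate vector $\mathbf e$ satisfies $\mathbf e'(y_i-y_j)\ge\eta/\sqrt d$. For $z$ in that cell, the subgradient and Lipschitz inequalities give

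$$\Psi(z+t\mathbf e)+\Psi(z-t\mathbf e)-2\Psi(z)\ge t\eta/\sqrt d-4\Lambda\sqrt d\,h .$$

Take $t=8d\Lambda h/\eta$, so that the right side is $4\Lambda\sqrt d\,h$. The left side is nonnegative everywhere. Its $\gamma_d$-integral is at most $\Lambda t^2$, because for $Z\sim\gamma_d$

$$\tfrac{d^2}{dt^2}\mathrm E\Psi(Z+t\mathbf e)=\mathrm E[\partial_{\mathbf e}\Psi(Z+t\mathbf e)\,\mathbf e'Z]\le\Lambda .$$

By Markov's inequality, the bad cells have total Gaussian measure at most $16d^{5/2}\Lambda^2h/\eta^2$, which tends to zero. By (G2) they contain $o(n)$ grid points, uniformly over samples. Every index counted in (i) has its rank in a bad cell.

(ii) The empirical laws of $(\hat\Sigma^{-1/2}X_i,Z_i)$ have cyclically monotone supports, and their marginals converge to $P$ and $\gamma_d$. Cyclical monotonicity passes to weak limits, and the law of $(Y,T(Y))$, $Y\sim P$, is the only coupling of $P$ and $\gamma_d$ with that property (McCann, 1995). Hence the empirical law of $(Y_i,Z_i)$ converges to it. Condition (G1) provides uniform integrability of $\|Z_i\|^2$. ∎

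**Proof of Proposition 3.1.** Under independence, the two rank vectors are independent uniform arrangements of their grids. This gives distribution-freeness.

The probability of a table is its multinomial coefficient divided by the product of those of its margins. A multinomial coefficient with $K$ classes and empirical entropy $H$ lies between $(n+1)^{-K}e^{nH}$ and $e^{nH}$. So each table has probability at most $(n+1)^{K_1+K_2}e^{-n\hat I}$. There are at most $(n+1)^{K_1K_2}$ tables, so the second event in (3.1) has probability at most $\alpha/n$. ∎

The next two lemmas give lower and upper bounds on sample sizes.

**Lemma 6.1.** *Assume (4.2), and let the laws $P,P^\circ,Q$ and the integer $m$ vary along the sequence. Suppose that $Q=P$ if $w=1$ and $Q=P^\circ$ if $w=0$. Suppose also that, for some $\varepsilon>0$, with $Q^m$-probability tending to one,*

$$\log\frac{dQ^m}{d(P^\circ)^m}\le(1-\varepsilon)a\ \text{ if }w>0,\qquad \log\frac{dQ^m}{dP^m}\le(1-\varepsilon)b\ \text{ if }w<1.$$

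*Then eventually no test based on at most $m$ observations has level $\alpha$ at $P^\circ$ and power at least $1-\beta$ at $P$.*

*Proof.* Suppose such tests $\psi$ exist along a subsequence. If $w>0$, then $\mathrm E_Q\psi\le\alpha e^{(1-\varepsilon)a}+o(1)\to0$. Likewise, if $w<1$, then $\mathrm E_Q\psi\to1$. This is contradictory for $0<w<1$. At the endpoints it contradicts $\alpha+\beta\le\bar c$. ∎

**Lemma 6.2.** *Let the observations be $A_n\xi_i$, where the $\xi_i$ are i.i.d. from an absolutely continuous $P$ and the matrices $A_n$ tend to $\mathbf I$. If $n\to\infty$, $a/n\to wt$, and $b/n\to(1-w)t$ with $0\le t<\mathcal E_w(P)$, then $\psi_*$ eventually has power at least $1-\beta$.*

*Proof.* Let $\mathcal K:=\{Q:D(Q\|P)\le(1-w)t\}$. We claim that, for some $\eta>0$ and all large $n$, the test rejects whenever the empirical law of the $\xi_i$ is at Prokhorov distance less than $\eta$ from $\mathcal K$.

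Otherwise, by compactness, the empirical laws of some sequence of accepted samples converge to a $Q\in\mathcal K$. By tightness and Lemma 2.1(i), the empirical laws of $(\tilde X_{1i},\tilde X_{2i})$ also converge to $Q$. Their mutual information is $\hat I$, since cells and representatives are in bijection. Therefore

$$I(Q)\le\liminf\hat I\le\lim(a+\pi_n)/n=wt,$$

which contradicts $t<\mathcal E_w(P)$.

On the closed set of laws at distance at least $\eta$ from $\mathcal K$, the infimum of $D(\cdot\|P)$ is strictly larger than $(1-w)t$, by compactness of level sets. Now apply (F1). ∎

**Proof of Proposition 4.2.** By (F1), the infimum defining $\mathcal E_w(P)$ is attained when it is finite. It cannot be zero, since $I(P)>0$.

Let $0<t<\mathcal E_w(P)$. Lemma 6.2, applied along subsequences, shows that eventually every $n\ge(a+b)/t$ gives power at least $1-\beta$. This is the upper bound for $\psi_*$.

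For the lower bound we may assume $\mathcal E_w(P)<\infty$. Take an optimal $Q$, let $P^\circ=Q_1\otimes Q_2$, and let $m=\lfloor(1-2\varepsilon)(a+b)/\mathcal E_w(P)\rfloor$. The law of large numbers verifies the hypotheses of Lemma 6.1. The resulting bound applies to every valid family, including $\psi_*$. ∎

**Proof of Theorem 4.3.** The exponent $\mathcal E_w$ is invariant under invertible linear maps of the two blocks. We may therefore work with $(Y_1,Y_2)$ and take $M$ diagonal with entries $\sigma_j$. Write $P=P_{\delta,M}$, and write $P_{\rm G}$ for its version with standard normal $P_1,P_2$.

*(a) Gaussian laws.* Let $Q_s$ be the law of $\mathbf M_\delta Y^*$ when $Y^*$ is centered Gaussian with unit variances, each pair $(Y^*_{1j},Y^*_{2j})$ has correlation $-\tanh s_j$, and all other correlations vanish.

In the $j$th coordinate plane, the eigenvalues of the covariance of $Y^*$ on $(1,1)$ and $(1,-1)$ have ratio $e^{-2s_j}$. Mixing multiplies this ratio by $e^{2\zeta_j}$. So $(Y_{1j},Y_{2j})$ has equal variances and correlation $\tanh(\zeta_j-s_j)$, and

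$$I(Q_s)=\ell(\zeta-s),\qquad D(Q_s\|P_{\rm G})=\ell(s). \tag{6.2}$$

In particular, $\mathcal E_w(P_{\rm G})\le\mathcal G_w$.

Deleting the coordinates that are not mixed cannot increase $I$ or $D$, and it leaves a family of the form (4.1). From now on we thus assume $d_1=d_2$ and all $\sigma_j>0$. The equality claim becomes the claim that $P_1,P_2$ are Gaussian.

*(b) The inequality.* Fix $\lambda\in(0,1)$, and let $s_j\in(0,\zeta_j)$ solve

$$\lambda\tanh(\zeta_j-s_j)=(1-\lambda)\tanh s_j .$$

Let $\Gamma$ be the covariance of $Q_s$. Let $L_1y,L_2y$ be the blocks of $y$, and $L_3y,L_4y$ those of $\mathbf M_\delta^{-1}y$. Give them weights $\lambda,\lambda,1-\lambda,1-\lambda$. In the $j$th plane, $\Gamma$ times the left side of (6.1) acts on $(1,\pm1)$ as multiplication by

$$\lambda\{1\pm\tanh(\zeta_j-s_j)\}+(1-\lambda)\{1\mp\tanh s_j\}=1 .$$

So (6.1) holds.

Let $Q$ have finite $I(Q)$ and $D(Q\|P)$, and write densities in lower case. We have $p(y)=f_1(L_3y)f_2(L_4y)/\det\mathbf M_\delta$. Jensen's inequality and (F3) give

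$$\begin{aligned}\lambda I(Q)+(1-\lambda)D(Q\|P)&\ge-\log\int(q_1q_2)^\lambda p^{1-\lambda}\\&\ge-\log\int(q_{s,1}q_{s,2})^\lambda p_{\rm G}^{1-\lambda}=\lambda\ell(\zeta-s)+(1-\lambda)\ell(s).\end{aligned} \tag{6.3}$$

For the last equality, note that by (6.1) the integrand is a constant multiple of $q_s$. Taking logarithms and integrating against $Q_s$ identifies the constant through (6.2). This passage from an integral inequality to an entropy inequality is the duality of Carlen and Cordero-Erausquin (2009).

The set

$$\mathcal C:=\{(x,y):x\ge\ell(\zeta-s),\ y\ge\ell(s)\text{ for some }s\}$$

is closed, convex, and increasing. It is therefore the intersection of its supporting half-planes with normals $(\lambda,1-\lambda)$, $0\le\lambda\le1$. Those with $\lambda\in\{0,1\}$ are $x\ge0$ and $y\ge0$. By (6.3), $(I(Q),D(Q\|P))\in\mathcal C$, and hence $\mathcal E_w(P)\ge\mathcal G_w$.

*(c) Equality for $0<w<1$.* The boundary point $(w\mathcal G_w,(1-w)\mathcal G_w)$ of $\mathcal C$ has positive coordinates, so it has a supporting line with $0<\lambda<1$. If $\mathcal E_w(P)=\mathcal G_w$, an optimal $Q$ gives equality throughout (6.3) for that $\lambda$. Then $(q_1,q_2,f_1,f_2)$ is a maximizer in (F3).

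Each $E_i$ is a sum of lines, one in each coordinate plane. The four lines in a plane are distinct, since $0<\delta\sigma_j<1$. A nonzero vector of the plane lies on at most one of them and is orthogonal to at most one. Thus $\bigcap_i(E_i\cup E_i^\perp)=\{0\}$, and $f_1,f_2$ are Gaussian.

*(d) Equality for $w\in\{0,1\}$.* We follow the heat flow argument of Stam (1959) and Blachman (1965). Let $U_1,U_2$ be independent, with finite second moments and finite differential entropies, denoted $\operatorname{Ent}$. Put $G_1:=(\mathbf I+\delta^2M^2)^{-1/2}$ and $G_2:=\delta MG_1$, so that $G_1^2+G_2^2=\mathbf I$. The mutual information between the blocks of $\mathbf M_\delta(U_1,U_2)$ is $\ell(\zeta)+\Delta$, where

$$\Delta:=\operatorname{Ent}(G_1U_1+G_2U_2)+\operatorname{Ent}(G_2U_1+G_1U_2)-\operatorname{Ent}(U_1)-\operatorname{Ent}(U_2).$$

By (b) with $w=1$, we have $\Delta\ge0$. We claim that $\Delta=0$ forces $U_1,U_2$ to be Gaussian.

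Add independent $N(0,t\mathbf I)$ noise to $U_1$ and $U_2$. Let $\Delta(t)$ be the resulting value, and let $\vartheta_1,\vartheta_2$ be the smooth scores of the noisy vectors. The function $\Delta(t)$ is continuous at zero, because noise does not decrease entropy, and entropy is upper semicontinuous when laws and second moments converge.

The score of the first mixture is the conditional expectation, given that mixture, of both $G_1^{-1}\vartheta_1$ and $G_2^{-1}\vartheta_2$. It is hence that of $G_1\vartheta_1+G_2\vartheta_2$. The same holds for the second mixture with $G_1,G_2$ exchanged. So the Fisher informations of the two mixtures sum to at most $\mathrm E\|\vartheta_1\|^2+\mathrm E\|\vartheta_2\|^2$, and de Bruijn's identity gives $\Delta'(t)\le0$.

If $\Delta(0)=0$, then $\Delta(t)\equiv0$. Consequently $G_1\vartheta_1(u_1)+G_2\vartheta_2(u_2)$ is a smooth function of $G_1u_1+G_2u_2$. Differentiation yields

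$$G_1\nabla\vartheta_1(u_1)G_1^{-1}=G_2\nabla\vartheta_2(u_2)G_2^{-1}\quad\text{for all }u_1,u_2 .$$

Both scores are therefore affine. The noisy vectors are Gaussian, and so are $U_1,U_2$. This proves the claim.

Under Assumption 4.1, the Gaussian logarithmic Sobolev inequality gives $D(P_k\|\gamma_{d_k})<\infty$. This property survives the deletion of coordinates in (a), so $P_1,P_2$ have finite entropy. Since $\mathcal E_1(P)=I(P)$, the claim settles the case $w=1$.

For $w=0$, an optimal $Q$ is the law of independent vectors $U_1,U_2$. Let $Q^*$ be its image under $\mathbf M_\delta^{-1}$. Up to invertible maps of the blocks, $Q^*$ is the law of $\mathbf M_\delta(U_1,-U_2)$, so $I(Q^*)\ge\ell(\zeta)$ by (b). Also,

$$D(Q\|P)=I(Q^*)+D(Q_1^*\|P_1)+D(Q_2^*\|P_2).$$

If this equals $\ell(\zeta)$, then $Q_k^*=P_k$ and $I(Q^*)=\ell(\zeta)$. It follows that $U_1,U_2$ have finite second moments and entropies. By the claim they are Gaussian, and hence so are $P_1,P_2$. ∎

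**Proof of Lemma 4.4.** The argument is a matrix version of the proof of Gastwirth and Wolff (1968). Put

$$A_k:=\mathrm E_0[T_k(Y_k)\varphi_k(Y_k)'],\qquad B_k:=\mathrm E_0[T_k(Y_k)Y_k'],$$

and drop the index $k$ for the moment. By McCann (1995), $Z:=T(Y)$ satisfies $Y=\nabla\Psi(Z)$ for a finite convex function $\Psi$. Its distributional Hessian is $H(z)\,dz+\mu$, with both parts positive semidefinite and $\mu$ singular. By Alexandrov's theorem, $\Psi$ has a second-order expansion with Hessian $H(z)$ at almost every $z$.

Gaussian integration by parts, justified by cutoffs since $\nabla\Psi(Z)\in L^2$, gives

$$B=\mathrm EH(Z)+B_{\rm s},$$

where $B_{\rm s}\succeq0$ is the integral of the Gaussian density against $\mu$.

Let $\Psi_r^*(y):=\max_{\|z\|\le r}\{y'z-\Psi(z)\}$. This function is convex and $r$-Lipschitz, and $\nabla\Psi_r^*(Y)=Z$ almost surely on $\{\|Z\|<r\}$. By dominated convergence,

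$$A^{(r)}:=\mathrm E[\nabla\Psi_r^*(Y)\varphi(Y)']\to A\quad\text{as }r\to\infty .$$

Since $\nabla f$ is integrable, $u\mapsto\mathrm E\Psi_r^*(Y+u)$ is twice continuously differentiable, with Hessian $A^{(r)}$ at zero. In particular, $A$ is symmetric.

On $\{\|Z\|<r\}$, inserting $z=Z+tv$ in the maximum shows that, almost surely, for all $u,v$,

$$\Psi_r^*(Y+tu)-\Psi_r^*(Y)-tu'\nabla\Psi_r^*(Y)\ge t^2\{u'v-\tfrac12v'H(Z)v\}+o(t^2).$$

The left side is always nonnegative. Applying Fatou's lemma and then letting $r\to\infty$, we obtain

$$u'Au\ge\mathrm E\sup_{\tilde v}\{2u'\tilde v-\tilde v'H(Z)\tilde v\}\ge2u'v-v'\mathrm EH(Z)v\ge2u'v-v'Bv .$$

As $u,v$ are arbitrary, $B$ is positive definite and $A\succeq B^{-1}$.

Suppose $u'Au=u'B^{-1}u$, and take $v=B^{-1}u$. Equality throughout gives $H(Z)v=u$ almost surely and $\mu v=0$. The distributional gradient of $v'\nabla\Psi$ is then the constant $u$, so $v'Y$ is Gaussian.

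Restoring the indices, we have $V(M)=A_1MB_2+B_1MA_2$. Hence

$$\operatorname{tr}(M'V(M))\ge\|B_1^{-1/2}MB_2^{1/2}\|^2+\|B_1^{1/2}MB_2^{-1/2}\|^2\ge2\|M\|^2,$$

because the two matrices in the middle have inner product $\|M\|^2$. The Cauchy–Schwarz inequality gives the bound.

Equality requires $B_1M=MB_2$ and $M'(A_1-B_1^{-1})M=0$. For $v$ in the range of $M$, the vector $u=B_1v$ is then also in that range, so $v'Y_1^*$ is Gaussian. The argument for $Y_2^*$ is symmetric. ∎

The next three lemmas prepare the proof of Proposition 4.5. In them, Assumption 4.1 holds, $n\to\infty$, $\delta\to0$, $M\to M_0$, and $R$ is evaluated at $M_0$. Let $p$ be the density of $(Y_1,Y_2)$ and let $p_0:=f_1f_2$. We write $\|\cdot\|_n$ for the root mean square over the sample; for example, $\|Z_k-g\|_n^2=n^{-1}\sum_i\|Z_{ki}-g(Y_{ki})\|^2$.

**Lemma 6.3.** *We have $\delta^{-1}(p^{1/2}-p_0^{1/2})\to\frac12Rp_0^{1/2}$ in $L^2$.*

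*Proof.* Invertible matrices $A$ act on $L^2$ by $g\mapsto|\det A|^{-1/2}g\circ A^{-1}$. This action is unitary and strongly continuous. It therefore suffices to add the derivatives contributed by the three factors of

$$\mathbf M_\delta=\begin{pmatrix}\mathbf I&0\\\delta M'&\mathbf I\end{pmatrix}\begin{pmatrix}\mathbf I&0\\0&\mathbf I-\delta^2M'M\end{pmatrix}\begin{pmatrix}\mathbf I&\delta M\\0&\mathbf I\end{pmatrix}.$$

Each outer factor translates one block by a linear function of the other. By $L^2$-differentiability of translations and dominated convergence, they contribute the two terms of $\frac12Rp_0^{1/2}$.

On $\{\|y_2\|\le\varepsilon/\delta\}$, the middle factor changes $f_2^{1/2}$ by $O(\varepsilon\delta+\delta^2)$ in $L^2$, since $\nabla f_2^{1/2}\in L^2$. On the complement the change is $O(\mathrm P(\|Y_2^*\|>\varepsilon/(2\delta))^{1/2})=o(\delta)$. As $\varepsilon$ is arbitrary, this factor contributes zero. ∎

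**Lemma 6.4.** *Let $g$ be bounded and Lipschitz, let $\eta>0$, and put $\tilde Y_{ki}:=\Sigma_k^{-1/2}\tilde X_{ki}$. Under $p$ or $p_0$, for some $c>0$ and all large $n$,*

$$\mathrm P\big(\|Z_k-g\|_n>\|T_k-g\|_{L^2(P_k)}+\eta\big)\le e^{-cn/\log^4n},\qquad \mathrm P\big(\|g(\tilde Y_k)-g(Y_k)\|_n>\eta\big)\le e^{-cn}.$$

*Proof.* By Lemma 2.1(ii), there are neighborhoods of $P_k$ and $\Sigma_k$ such that, for large $n$, the first event cannot occur if the empirical law of the $Y_{ki}$ and the matrix $\hat\Sigma_k$ lie in them. Since $Y_k\to Y_k^*$ in $L^2$, Hoeffding's inequality shows that the empirical law misses its neighborhood with exponentially small probability.

By the U-statistic version of that inequality, $\hat s$ lies in a fixed interval $[r_1,r_2]\subset(0,\infty)$ except with exponentially small probability. In that case

$$S(r_1\log n)\preceq\hat S\preceq S(r_2\log n).$$

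Both bounds are U-statistics with kernels of size $O(\log^2n)$ and means tending to $\Sigma_k$. One more application of the inequality proves the first assertion.

The second follows from Lemma 2.1(i) and Hoeffding's inequality for the proportion of indices with $\|X_{ki}\|>r$, where $r$ is large and fixed. ∎

Now suppose also that $n\delta^2\to\infty$. Call an event *negligible* if, for every $L$, its probability is eventually at most $e^{-Ln\delta^2}$. *Scores* are vectors $\xi_{ki}\in\mathbb R^{d_1}$ that depend only on $X_{ki}$ and the unordered $k$th sample and satisfy $\sum_i\xi_{ki}=0$. They *track* a centered function $u_k\in L^2(P_k)$ if, for each $\eta>0$, there is a bounded $P_k$-centered $g_k$ such that $\|u_k-g_k\|_{L^2(P_k)}\le\eta$ and $\{\|\xi_k-g_k\|_n>\eta\}$ is negligible.

**Lemma 6.5.** *Let scores $\xi_{ki}$ track $u_k$, and let $\delta\max_{i,j}|\xi_{1i}'\xi_{2j}|\to0$ uniformly over samples. Put $\kappa:=u_1(Y_1)'u_2(Y_2)$ and suppose $\mathrm E_0\kappa^2=1$. Set $\mu:=\mathrm E_0[\kappa R]$ if sampling is from $p$, and $\mu:=0$ if it is from $p_0$. Then, for $x<\mu$,*

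$$\mathrm P\Big(n^{-1}\sum_i\xi_{1i}'\xi_{2i}\le x\delta\Big)\le\exp\big(-n\delta^2\{(\mu-x)^2/2-o(1)\}\big).$$

*Proof.* We treat sampling from $p$. The same proof applies to $p_0$, with $R=0$. Take bounded centered approximations $g_k$, with sample means $\bar g_k$, and set

$$\rho_{ij}:=\xi_{1i}'\xi_{2j}-(g_1(Y_{1i})-\bar g_1)'(g_2(Y_{2j})-\bar g_2).$$

The rows and columns of this array sum to zero, and

$$n^{-1}\sum_i\xi_{1i}'\xi_{2i}=n^{-1}\sum_ig_1(Y_{1i})'g_2(Y_{2i})-\bar g_1'\bar g_2+n^{-1}\sum_i\rho_{ii}. \tag{6.4}$$

*(a) The remainder.* We claim that, given $L$ and $\varepsilon\in(0,1)$, there is an $\eta>0$, not depending on $g_1,g_2$, such that eventually

$$\mathrm P\Big(\Big|\sum_i\rho_{ii}\Big|>\varepsilon n\delta,\ \ n^{-2}\sum_{i,j}\rho_{ij}^2\le\eta,\ \ \delta\max_{i,j}|\rho_{ij}|\le\eta\Big)\le e^{-Ln\delta^2}. \tag{6.5}$$

By Lemma 6.3, $\mathsf H:=\int(p^{1/2}-p_0^{1/2})^2=O(\delta^2)$. Let $\mathcal A:=\{p\le4p_0\}$. The complement of $\mathcal A$ has mass at most $4\mathsf H$ under $p$ and at most $\mathsf H$ under $p_0$. Also $\int_{\mathcal A}(p-p_0)^2/p_0\le9\mathsf H$. Hence the conditional density $\tilde p$ of $p$ given $\mathcal A$ satisfies

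$$\int\tilde p^2/p_0\le\frac{1+10\mathsf H}{(1-4\mathsf H)^2}\le e^{c'\delta^2}. \tag{6.6}$$

Call an observation *good* if it lies in $\mathcal A$, and *bad* otherwise. By the binomial Chernoff bound, there is an $L'$ such that more than $L'n\delta^2$ observations are bad with probability at most $e^{-(L+1)n\delta^2}$. Exclude that event, and condition on the indices and values of the bad observations. The remaining $m\ge n/2$ observations are i.i.d. with density $\tilde p$. By (6.6) and the Cauchy–Schwarz inequality, the conditional probability of any event is at most $e^{c'n\delta^2/2}$ times the square root of its probability when these $m$ observations are drawn from $p_0$ instead.

Under the latter law, condition further on their first blocks and on the unordered set of their second blocks. This determines both marginal samples, and hence the two side conditions in (6.5). It also makes $\sum_{i\text{ good}}\rho_{ii}$ a uniformly permuted sum, with mean

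$$m^{-1}\sum_{i,j\text{ good}}\rho_{ij}=-m^{-1}\sum_{i\text{ good},\ j\text{ bad}}\rho_{ij}.$$

Under the side conditions, this mean and $\sum_{i\text{ bad}}\rho_{ii}$ are each at most $L'\eta n\delta$ in absolute value. If $4L'\eta\le\varepsilon$, the event in (6.5) thus requires the permuted sum to deviate from its mean by $\varepsilon n\delta/2$. By (F2), this has probability at most $4\exp\{-c\varepsilon^2n\delta^2/(12\eta)\}$. Taking $\eta$ small proves (6.5).

*(b) The other terms.* Fix $L>(\mu-x)^2/2$, a small $\varepsilon$, and the corresponding $\eta$. Since centering does not increase $\|\cdot\|_n$,

$$\Big(n^{-2}\sum_{i,j}\rho_{ij}^2\Big)^{1/2}\le\|\xi_1-g_1\|_n\|\xi_2\|_n+\|g_1\|_n\|\xi_2-g_2\|_n. \tag{6.7}$$

By Hoeffding's inequality, $\|g_k\|_n\le\|g_k\|_{L^2(P_k)}+1$ outside a negligible event. We can therefore choose $g_k$ so close to $u_k$ that both side conditions in (6.5) hold outside a negligible event, and that

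$$\mathrm E_0[g_1'g_2R]\ge\mu-\varepsilon,\qquad \mathrm E_0(g_1'g_2)^2\le1+\varepsilon .$$

Lemma 6.3 gives $\mathrm Eg_k=O(\delta)$. Hence $|\bar g_1'\bar g_2|>\varepsilon\delta$ has probability $O(e^{-cn\delta})$, which is negligible. The same lemma shows that the bounded i.i.d. terms in (6.4) have mean at least $(\mu-\varepsilon-o(1))\delta$ and variance at most $1+\varepsilon+o(1)$. By Bernstein's inequality, their average is at most $(x+2\varepsilon)\delta$ with probability at most

$$\exp\Big(-n\delta^2\Big\{\frac{(\mu-x-3\varepsilon)^2}{2(1+\varepsilon)}-o(1)\Big\}\Big).$$

Let $\varepsilon\to0$. ∎

**Proof of Proposition 4.5.** (i) Under $p_0$, Lemma 6.4 and the law of large numbers give $\|Z_k-T_k\|_n\to0$ in probability. Apply the decomposition (6.4) to each entry of $W$, with components of $T_k$ in place of $g_k$. By (6.7) and the variance formula in (F2), used conditionally on the unordered marginal samples,

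$$n^{1/2}W=n^{-1/2}\sum_iT_1(Y_{1i})T_2(Y_{2i})'+o_{\mathrm P}(1).$$

The null limit has independent standard normal entries. By Lemma 6.3 and Le Cam's third lemma, its mean becomes $\tau V$ under the alternatives. The second event in (3.1) has vanishing probability by contiguity. This proves (i).

(ii) Choose $x'>x$ with $x'+y<\|V\|$. By passing to subsequences, it suffices to treat two cases.

*Suppose $n\delta^2\le n^{1/2}$.* For any matrix $C$ with $\|C\|=1$, Lemma 6.4 shows that the scores $Z_{1i}$ and $CZ_{2i}$ track $T_1$ and $CT_2$. Also $\delta\log^2n\to0$, so Lemma 6.5 applies to $\operatorname{tr}(C'W)$.

Use it first under $p_0$, for a sufficiently fine finite net of matrices $C$. This shows that $\|W\|>x'\delta$ eventually has null probability at most $\alpha/2$. Thus $c_n(\alpha-\alpha/n)\le n\delta^2x'^2$.

Now take $C=V/\|V\|$. Acceptance implies $\operatorname{tr}(C'W)\le x'\delta$. Under $p$ we have $\mu=\|V\|>x'+y$, so Lemma 6.5 eventually bounds the probability of acceptance by $\beta$.

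*Suppose $n\delta^2>n^{1/2}$.* Approximate $T_1$ and $VT_2/\|V\|$ by bounded, Lipschitz, centered functions $u_1,u_2$ such that $\mathrm E_0\kappa^2=1$ and $\mu>x'+y$. Let $\xi_{ki}$ be $u_k(\tilde Y_{ki})$ minus its sample mean. These scores are bounded, and they track $u_k$ by Lemma 6.4 and Hoeffding's inequality. For the same reasons, given $\eta>0$, we have $n^{-2}\sum_{i,j}(\xi_{1i}'\xi_{2j})^2\le1+\eta$ outside a negligible event.

The scores are constant on cells. So the variational inequality in (F1), applied to the table, gives

$$\hat I\ge\frac{x'\delta}n\sum_i\xi_{1i}'\xi_{2i}-\log\Big(n^{-2}\sum_{i,j}e^{x'\delta\,\xi_{1i}'\xi_{2j}}\Big).$$

Outside the negligible event, $n^{-1}\sum_i\xi_{1i}'\xi_{2i}>x'\delta$ therefore implies

$$\hat I\ge\tfrac12(1-\eta)x'^2\delta^2-O(\delta^3).$$

For small $\eta$, this eventually exceeds $(a+\pi_n)/n=\delta^2(x^2/2+o(1))$, and the test rejects. Lemma 6.5 again eventually bounds the probability of acceptance by $\beta$. ∎

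**Proof of Theorem 4.6.** Suppose that (i) or (ii) fails. Then there is a sequence of values $(\alpha,\beta,\delta,M,n)$ with $n\to\infty$ along which $\psi_*$ has power less than $1-\beta$, while

$$\liminf n/N_{\rm G}\ge\varrho_0 .$$

Here $\varrho_0=\varrho>1$ in case (i), and $\varrho_0=1$ in case (ii). Pass to a subsequence along which $\delta\to\delta_0$, $M\to M_0\in\mathcal M$, $\alpha\to\alpha_0$, $\beta\to\beta_0$, $a/(a+b)\to w$, and $n\delta^2\to\tau^2\in[0,\infty]$. Write $V=V(M_0)$.

*(a) The case $\tau<\infty$.* Here $\delta\to0$. With $N_{\rm G}$ observations, Wilks' test separates the Gaussian alternative from the Gaussian null by at least $1-\bar c$ in total variation. That distance is $O(N_{\rm G}^{1/2}\delta)$. Along a further subsequence, therefore,

$$N_{\rm G}\delta^2\to\tau_0^2,\qquad 0<\varrho_0\tau_0^2\le\tau^2 .$$

Contiguity forces $\alpha_0>0$. The classical local power formula for Wilks' test and Proposition 4.5(i) give

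$$\Pi(\alpha_0,\tau^2\|V\|^2)\le1-\beta_0\le\Pi(\alpha_0,4\tau_0^2\|M_0\|^2).$$

But Lemma 4.4 yields $\tau^2\|V\|^2>4\tau_0^2\|M_0\|^2$ in both cases (i) and (ii). Since $\Pi$ is strictly increasing in the noncentrality, this is a contradiction.

*(b) The case $\tau=\infty$.* If $\delta_0>0$, set

$$e_{\rm G}:=\mathcal G_w(\delta_0M_0)/\delta_0^2,\qquad e_*:=\mathcal E_w(P_{\delta_0,M_0})/\delta_0^2 .$$

If $\delta_0=0$, put $\omega:=\sqrt w+\sqrt{1-w}$ and set

$$e_{\rm G}:=2\|M_0\|^2/\omega^2,\qquad e_*:=\|V\|^2/(2\omega^2).$$

By Theorem 4.3 and Lemma 4.4, $0<e_{\rm G}/\varrho_0<e_*$ in both cases (i) and (ii). We claim that

$$\limsup\frac{a+b}{n\delta^2}\le\frac{e_{\rm G}}{\varrho_0}. \tag{6.8}$$

This is clear if $a+b$ stays bounded, so suppose that (4.2) holds. There are fixed $\theta_j\in[0,1]$ such that $s_j:=\theta_j\zeta_j$ satisfies

$$\lim\ell(\zeta-s)/\delta^2\le we_{\rm G},\qquad \lim\ell(s)/\delta^2\le(1-w)e_{\rm G}.$$

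For $\delta_0=0$, take $\theta_j=\sqrt{1-w}/\omega$. For $\delta_0>0$, read the $\theta_j$ off a minimizer in the definition of $\mathcal G_w(\delta_0M_0)$, which may be chosen with $0\le s_j\le\zeta_j$. In either case we can take all $\theta_j=0$ if $w=1$, and all $\theta_j=1$ if $w=0$.

Apply Lemma 6.1 with $P=P_{\rm G}$ and $Q=Q_s$ as in (6.2), with $P^\circ$ the product of the marginals of $Q_s$, and with

$$m=\lfloor(1-2\varepsilon)(a+b)/(e_{\rm G}\delta^2)\rfloor .$$

For one observation from $Q_s$, the two log-likelihood ratios have the means (6.2). Their variances are $\sum_j\tanh^2(\zeta_j-s_j)$ and $\sum_j\tanh^2s_j$, both $O(\delta^2)$. For $m$ observations the variances are $O(a+b)$, so Chebyshev's inequality verifies the hypotheses of the lemma. Wilks' test has exact level $\alpha$ at the Gaussian law $P^\circ$. Hence $N_{\rm G}>m$ eventually, and (6.8) follows on letting $\varepsilon\to0$.

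Along a subsequence, then, $(a+b)/(n\delta^2)\to t<e_*$. If $\delta_0>0$, the law $P_{\delta,M}$ is the image of $P_{\delta_0,M_0}$ under matrices tending to the identity, and Lemma 6.2 applies with $t\delta_0^2$ in place of $t$. If $\delta_0=0$, Proposition 4.5(ii) applies with $x^2=2wt$ and $y^2=2(1-w)t$, since $x+y=\omega\sqrt{2t}<\|V\|$. Either way, $\psi_*$ eventually has power at least $1-\beta$, a contradiction. ∎

**Proof of Proposition 4.7.** Given $\delta$, let $P_1=P_2$ be the standardized law of a random sign plus independent centered Gaussian noise. Choose the noise so small that $\mathrm P(X_1X_2<0)\in[0.4,0.6]$. Let $\Xi_k$ be the increasing transform of $X_k$ to a standard normal variable. By symmetry, $\Xi_k$ has the sign of $X_k$. With $r:=\mathrm E\,\Xi_1\Xi_2$,

$$2(1\mp r)=\mathrm E(\Xi_1\mp\Xi_2)^2\ge\mathrm E\big[\Xi_1^2;\ \pm\Xi_1\Xi_2<0\big]\ge2c,$$

where $c>0$ is absolute, because both events have probability at least $0.4$. So $|r|\le1-c$. In dimension one, standardization does not affect the ranks, and $W\to r$ in probability.

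Split each grid into $K$ consecutive blocks of nearly equal size. Under the null hypothesis, corresponding blocks are paired with probability at least $K^{-n}$. For a sufficiently large absolute constant $K$ and all large $n$, this event implies $W\ge1-c/2$, by (G1) and (G2). Hence $c_n(\alpha)\ge n(1-c/2)^2$ whenever $n$ is large and $K^{-n}>\alpha$.

There is thus an $n_0$, independent of $\alpha$, such that the power is below $1-\beta$ for $n_0\le n<a/\log K$. For $n<n_0$ and $\alpha<1/n_0!$, the test never rejects. So $\underline N_{\psi_{\rm vdW}}\ge a/\log K$ for small $\alpha$.

On the other hand, the Gaussian sample correlation has null density proportional to $(1-u^2)^{(n-4)/2}$, and it converges to $\tanh\zeta_1$ under the alternative. This gives $N_{\rm G}\le(1+o(1))\,a/\log\cosh\zeta_1$. The limit inferior in question is therefore at least $(\log\cosh\zeta_1)/\log K$, which tends to infinity as $\delta\to1$. ∎
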